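# A Short Proof of Consistency for Causal Inference Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal inference tree estimates a treatment effect by comparing the treated and control means in a terminal node. Su, Kang, Fan, Levine, and Yan (2012) stated that this estimator is mean square consistent, arguing from the consistency theory of CART. We give a short, self-contained proof from one elementary inequality. Dividing node totals by the population mass of the node gives an $L_1$ contraction, however the tree was grown, and the divisor cancels in the estimator. The original hypotheses then yield convergence in probability. They do not imply mean square convergence for general distributions, as two counterexamples show. We prove mean square convergence, and its $L_r$ extension, under two further conditions, neither of which can be omitted. Both hold automatically in the finite population model with which the original article begins.

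**Keywords:** CART, causal inference, consistency, facilitating score, overlap, symmetrization

## 1. Introduction

Recursive partitioning is a natural way to look for subgroups that respond differently to a treatment. Its analysis is difficult because the same responses select the subgroups and estimate their effects, so a node mean is not an average of independent terms. Observational data add a second difficulty: a large node may contain few treated units.

Su et al. (2012) introduced the causal inference tree (CIT) and stated its mean square consistency as their Theorem 5. Their argument splits the error into four terms and repeatedly invokes Theorem 12.7 of Breiman et al. (1984). That general consistency theorem for regression trees, which rests on Vapnik–Chervonenkis theory, carries the whole difficulty of the data-dependent partition. Related theory is due to Gordon and Olshen (1980, 1984) and Lugosi and Nobel (1996).

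Later arguments use assumptions that are unavailable here. Nobel (1996) and Wager and Walther (2015) take the response to be bounded. Cattaneo, Klusowski, and Yu (2025) study randomized treatment with a constant effect. The elementary proofs of Bladt and Lemvig (2026) require separate samples for splitting and estimation. Bettinger, Portier, and Saumard (2026) allow adaptive splits, but assume sub-Gaussian noise and a Lipschitz regression function.

The proof below uses no consistency theorem, uniform law of large numbers, or concentration theorem. One inequality, proved from $\cosh x\le\exp(x^2/2)$, gives both convergence and a moment bound. Its ingredients are known:

- The second sample is from Vapnik and Chervonenkis (1971).
- The negative quadratic term is the offset device of Liang, Rakhlin, and Sridharan (2015); see also Zhivotovskiy and Hanneke (2016).
- Division by population mass is standard for fixed partitions (Devroye, Györfi, and Lugosi, 1996).
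- Summing deviations over cells follows Lugosi and Nobel (1996), and reduction to a dense class follows Stone (1977).
- The ratio representation and the final appeal to uniform integrability are those of Su et al. (2012).

Our contribution is to combine these into a short complete argument, and to locate and repair an error in the original statement.

Section 2 fixes notation and Section 3 states the result. Section 4 explains why a repair is needed, Section 5 gives extensions, and Section 6 concludes. Proofs are in the appendices, with the entire consistency proof in Appendix A.

## 2. Facilitating Scores

A unit has covariates $\mathbf X\in\mathbb X\subseteq\mathbb R^p$ with law $\mu$, a treatment $T\in\{0,1\}$, and integrable potential outcomes $Y_0,Y_1$. The observed response is $Y=Y_T$. Write $I_t=1\{T=t\}$ and $e_t(\mathbf X)=E(I_t\mid\mathbf X)$. Treatment is *strongly ignorable* if $T\perp\!\!\!\perp(Y_0,Y_1)\mid\mathbf X$. If also $e_t(\mathbf X)>0$, then $I_tY=I_tY_t$ gives

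$$E(Y_t\mid\mathbf X)=\frac{E(I_tY\mid\mathbf X)}{E(I_t\mid\mathbf X)}.\tag{1}$$

**Definition 1** (Su et al., 2012) *A vector-valued function $\mathbf a(\mathbf X)$ is a weak facilitating score if $\mathbf X\perp\!\!\!\perp T\mid\mathbf a(\mathbf X)$ and $E(Y_1-Y_0\mid\mathbf X)=E(Y_1-Y_0\mid\mathbf a(\mathbf X))$.*

For such a score, put $\delta(\mathbf a)=E(Y_1-Y_0\mid\mathbf a(\mathbf X)=\mathbf a)$. This function will be evaluated at averages of scores, so its domain is taken to be the convex hull $\mathbb A$ of $\mathbf a(\mathbb X)$.

## 3. Consistency of Causal Inference Trees

We first describe the estimator and then state its limiting behavior.

### 3.1 The Estimator

A tree grown from $n\ge2$ iid units partitions $\mathbb X$ into terminal nodes, or *leaves*. Each leaf is a *box*, meaning the intersection of $\mathbb X$ with a product of intervals. The splits may depend on all the data and on external randomization.

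Let $(\mathbf X,T,Y_0,Y_1)$ be a new unit, independent of the sample and the tree, and let $\tau=\tau(\mathbf X)$ be its leaf. This leaf contains $n_\tau$ sample units, with mean score $\bar{\mathbf a}_\tau$. Of these, $n_{\tau t}$ received treatment $t$, and their mean response is $\bar y_{\tau t}$. We set $0/0=0$. The error of interest is

$$D_n=\bar y_{\tau1}-\bar y_{\tau0}-\delta(\bar{\mathbf a}_\tau).$$

### 3.2 Consistency

Fix $r\ge1$ and consider the following assumptions.

- **(A1)** $E|Y_t|^{r+\varepsilon}<\infty$ for $t=0,1$ and some $\varepsilon>0$.
- **(A2)** Treatment is strongly ignorable and $0<e_1(\mathbf X)<1$.
- **(A3)** The function $\mathbf a$ is a weak facilitating score, and $\mathbf a$ and $\delta$ are continuous.
- **(A4)** Almost surely, every leaf contains at least $k_n\log n$ sample units, for constants $k_n\to\infty$.
- **(A5)** The diameter of $\tau(\mathbf X)$ tends to zero in probability.

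For $r=2$ these are the hypotheses of Su et al. (2012, Theorem 5), except that they require continuity of each $E(Y_t\mid\mathbf a)$, while we require it only of the difference. Their conclusion is $ED_n^2\to0$, and they remark that it extends to every $r\ge1$. The two further conditions are as follows.

- **(B1)** For each $t$, either $e_t(\mathbf X)$ is bounded away from zero or $Y_t$ is bounded.
- **(B2)** $|\delta|\le\psi$ on $\mathbb A$ for some convex $\psi$ with $E\,\psi(\mathbf a(\mathbf X))^{r+\varepsilon}<\infty$.

Condition (B2) holds if $\delta$ is bounded, and hence if $\mathbb X$ is compact. It also holds if $\delta$ is affine, by taking $\psi=|\delta|$ and using (A1).

**Theorem 2** *Assume (A1)–(A5).*

*(i) $D_n\to0$ in probability.*

*(ii) If (B1) and (B2) hold, then $E|D_n|^r\to0$.*

*(iii) Without (B1) or (B2), for every $c>0$,*

$$E\Big[\,|\bar y_{\tau1}-\bar y_{\tau0}-\delta(\mathbf a(\mathbf X))|^r\;1\{\min(n_{\tau0},n_{\tau1})\ge cn_\tau\}\Big]\to0.$$

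Appendix A contains the proof. Part (iii) supports the practice, suggested by Su et al. (2012), of setting aside leaves with extreme estimated propensities.

## 4. Scope of the Original Statement

The original theorem has two readings. Section 2.1 of Su et al. (2012) introduces iid sampling from a fixed finite population. In that model the outcomes are bounded and $\mathbb X$ can be taken finite. Thus (B1) and (B2) are automatic, and Theorem 2 gives their conclusion with no added assumption.

Their moment and continuity hypotheses, however, point to general distributions. On that reading the statement is false.

**Proposition 3** *There are two examples satisfying (A1)–(A5) with $r=2$ and $\varepsilon=1$, and with each $E(Y_t\mid\mathbf a)$ continuous, in which $\limsup_n ED_n^2=\infty$. The first satisfies (B2), and the second satisfies (B1).*

The examples are given in Appendix B. They use a regular grid, which is admissible because the original theorem places no condition on the splitting algorithm. With probability tending to one, all their leaves are small and contain at least $\log^2n$ units from *each* treatment group.

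Two steps in Appendix C of Su et al. (2012) account for the failure. One bounds $E|\bar y_{\tau t}|^{2+\varepsilon}$ by a marginal moment of $Y_t$, although the units being averaged are selected by leaf and treatment. The other bounds $E(|Y_t|\mid\bar{\mathbf a}_\tau)$ by the constant $E|Y_t|$. Whenever both bounds do hold, $D_n$ is bounded in $L_{2+\varepsilon}$, and Theorem 2(i) immediately gives $ED_n^2\to0$. Our proof therefore also covers every case in which the earlier argument is valid.

## 5. Extension to Other Splits and Treatments

The shape of the leaves enters only through one fact: boxes pick out polynomially many subsets of $2n$ points. Theorem 2 therefore holds, with the same proof, for any suitably measurable class of leaves with that property. This includes arbitrary splits on covariates with finitely many categories. It also includes polyhedra with a bounded number of faces, since half-spaces pick out $O(n^p)$ subsets (Cover, 1965).

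Identity (1) also yields the identification results of Su et al. (2012, Theorems 3 and 7), as shown in Appendix C.

**Proposition 4** *Let $T$ be discrete. For each level $t$, suppose that $Y_t$ is integrable, $Y_t\perp\!\!\!\perp I_t\mid\mathbf X$, and $e_t(\mathbf X)>0$. If $(Y,T)\perp\!\!\!\perp\mathbf X\mid\mathbf h(\mathbf X)$, then $T\perp\!\!\!\perp\mathbf X\mid\mathbf h(\mathbf X)$ and*

$$E(Y_t\mid\mathbf X)=E(Y_t\mid\mathbf h(\mathbf X))=E(Y\mid T=t,\mathbf h(\mathbf X)).$$

*In particular, $\mathbf h(\mathbf X)$ satisfies Definition 1 for every pair of treatment levels.*

## 6. Discussion

The proof separates convergence from integrability. Convergence in probability needs only first moments and a positive probability of each treatment. Mean square convergence also requires control of rare leaves, which (B1) and (B2) supply. Neither condition can be deleted from the theorem, although they need not be necessary for a particular distribution and tree. As in the original result, shrinking leaves are assumed. We do not show that the CIT splitting and pruning rules produce them.

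## Appendix A. Proof of Theorem 2

Let $Z$ be a function of a unit $(\mathbf X,T,Y_0,Y_1)$, with sample values $Z_1,\dots,Z_n$. For a fixed box $B$, define

$$S_Z(B)=\sum_{i=1}^nZ_i1_B(\mathbf X_i),\qquad s_Z(B)=nE\{Z1_B(\mathbf X)\},\qquad n_B=S_1(B).$$

We also evaluate these set functions at leaves. Sums and maxima over $\tau$ run over all leaves; elsewhere $\tau=\tau(\mathbf X)$. Given the sample and the tree, the new unit falls in each leaf with probability equal to its $\mu$-mass. In particular, $\mu(\tau(\mathbf X))>0$ almost surely.

**Lemma 5** *Let $|Z|\le1$ and $\lambda>0$. There is a function $W\ge0$ of the sample, with $E\exp(W)\le K_n:=2(2n)^{2p}$, such that every box $B$ satisfies*

$$|S_Z(B)-s_Z(B)|\le\lambda\{n_B+n\mu(B)\}+W/\lambda.\tag{2}$$

**Proof** Draw an independent second sample, marked by primes, and put

$$d_i(B)=Z_i1_B(\mathbf X_i)-Z_i'1_B(\mathbf X_i'),\qquad W^*=\max_B\Big\{\lambda\Big|\sum_id_i(B)\Big|-\frac{\lambda^2}{2}\sum_id_i(B)^2\Big\}.$$

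The empty box shows that $W^*\ge0$. Let $W$ be the expectation of $W^*$ over the second sample. Since $d_i(B)^2/2\le1_B(\mathbf X_i)+1_B(\mathbf X_i')$, taking this expectation gives

$$W\ge\lambda|S_Z(B)-s_Z(B)|-\lambda^2\{n_B+n\mu(B)\}$$

for every $B$. This is (2).

Exchanging unit $i$ with its primed copy changes the sign of $d_i(B)$ for all $B$. So the law of $W^*$ is unchanged if the $d_i$ are multiplied by independent fair signs $\sigma_i$. Fix both samples. Intervals pick out at most $(2n)^2$ subsets in each coordinate, so there are at most $(2n)^{2p}$ vectors $(d_i(B))_i$. For each of them,

$$E_\sigma\exp\Big(\pm\lambda\sum_i\sigma_id_i-\frac{\lambda^2}{2}\sum_id_i^2\Big)=\prod_i\frac{\cosh(\lambda d_i)}{\exp(\lambda^2d_i^2/2)}\le1.$$

Bounding the maximum of these exponentials by their sum gives $E\exp(W^*)\le K_n$. Jensen's inequality gives the same bound for $W$. ∎

**Lemma 6** *Assume (A4) and (A5). For every integrable $Z$,*

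$$\widehat Z:=\frac{S_Z(\tau)}{n\mu(\tau)}\longrightarrow E(Z\mid\mathbf X)\quad\text{in }L_1.$$

**Proof** Averaging over the new unit cancels $\mu(\tau)$, so

$$E|\widehat Z|\le\frac1nE\sum_\tau|S_Z(\tau)|\le E|Z|.$$

The linear maps $Z\mapsto\widehat Z-E(Z\mid\mathbf X)$ thus have norm at most 2 on $L_1$, and it suffices to treat a dense class of $Z$. Take the bounded $Z$ for which $E(Z\mid\mathbf X)=g(\mathbf X)$, with $g$ continuous and compactly supported on $\mathbb R^p$. This class is dense: bounded variables are dense, and a bounded $Z$ is approximated by $Z-E(Z\mid\mathbf X)+g(\mathbf X)$, because such $g$ are dense in $L_1(\mu)$. By scaling, assume $|Z|\le1$.

The quantity $\widetilde Z=s_Z(\tau)/\{n\mu(\tau)\}$ is the $\mu$-average of $g$ over $\tau$. Since $g$ is bounded and uniformly continuous, (A5) gives $E|\widetilde Z-g(\mathbf X)|\to0$. Now sum (2) over the at most $n/(k_n\log n)$ leaves and use $EW\le\log K_n$:

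$$E|\widehat Z-\widetilde Z|\le\frac1nE\sum_\tau|S_Z(\tau)-s_Z(\tau)|\le2\lambda+\frac{\log K_n}{\lambda k_n\log n}.$$

Let $n\to\infty$ and then $\lambda\to0$. ∎

**Lemma 7** *Assume (A4). Let $I$ be a $\{0,1\}$-valued function of a unit with $E(I\mid\mathbf X)\ge c>0$. If $1\le\alpha<\beta$ and $E|Z|^\beta<\infty$, then $S_{IZ}(\tau)/S_I(\tau)$ is bounded in $L_\alpha$, uniformly in $n$.*

**Proof** Put $\lambda=c/4$. Apply (2) to $I-2\lambda$, whose conditional mean is at least $2\lambda$. For every box $B$, this gives

$$S_I(B)\ge\lambda n\mu(B)+\lambda n_B-W/\lambda.$$

Let $R=\max_\tau n\mu(\tau)/\max\{S_I(\tau),1\}$. Then $R\le n$ always, and $R\le1/\lambda$ when $W\le\lambda^2k_n\log n$. By Markov's inequality for $\exp(W)$, for every fixed $m>0$,

$$ER^m\le\lambda^{-m}+K_n\,n^{m-\lambda^2k_n}=O(1).$$

Jensen's inequality within each leaf, followed by Hölder's inequality, now yields

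$$E\Big|\frac{S_{IZ}(\tau)}{S_I(\tau)}\Big|^\alpha\le E\Big(R\cdot\frac1n\sum_i|Z_i|^\alpha\Big)\le\|R\|_{\beta/(\beta-\alpha)}\,\|Z\|_\beta^\alpha=O(1).\qquad∎$$

**Proof of Theorem 2** (i) By Lemma 6, (A2), and (1),

$$\bar y_{\tau t}=\frac{\widehat{I_tY}}{\widehat{I_t}}\ \xrightarrow{\,P\,}\ \frac{E(I_tY\mid\mathbf X)}{E(I_t\mid\mathbf X)}=E(Y_t\mid\mathbf X).$$

Definition 1 then gives

$$\bar y_{\tau1}-\bar y_{\tau0}\xrightarrow{\,P\,}\delta(\mathbf a(\mathbf X)).\tag{3}$$

Also, $\|\bar{\mathbf a}_\tau-\mathbf a(\mathbf X)\|\le\sup_{\mathbf x\in\tau}\|\mathbf a(\mathbf x)-\mathbf a(\mathbf X)\|$, which tends to zero in probability by (A5) and continuity of $\mathbf a$ at $\mathbf X$. Since $\delta$ is continuous, $\delta(\bar{\mathbf a}_\tau)$ has the same limit as in (3).

(ii) Take $\alpha=r+\varepsilon/2$ and $\beta=r+\varepsilon$. A sequence that is bounded in $L_\alpha$ and tends to zero in probability tends to zero in $L_r$. So it suffices to bound each term of $D_n$ in $L_\alpha$. Under (B1), $\bar y_{\tau t}$ is either bounded outright or covered by Lemma 7 with $I=I_t$ and $Z=Y_t$. Under (B2), convexity gives $|\delta(\bar{\mathbf a}_\tau)|\le S_Z(\tau)/n_\tau$ with $Z=\psi(\mathbf a(\mathbf X))$, and Lemma 7 applies with $I=1$.

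(iii) On the stated event, $|\bar y_{\tau t}|\le S_{|Y|}(\tau)/(cn_\tau)$, which is bounded in $L_\alpha$ by Lemma 7 with $I=1$. By (A1), $\delta(\mathbf a(\mathbf X))\in L_\alpha$. The claim now follows from (3) as in (ii). ∎

## Appendix B. Proof of Proposition 3

In both examples, $\mathbf X=(U,V)$ is uniform on $(0,1]^2$, $Y_0=0$, and $u^5/2\le e_1(u,v)\le1/2$. Put $h=1/\lfloor n^{1/8}\rfloor$, so that $nh^8\ge1$ and $nh^8\to1$. Use the grid of squares of side $h$ if every square contains at least $\log^2n$ units from each treatment group. Otherwise leave the root unsplit. Then (A4) holds with $k_n=\log n$.

Each of the $2h^{-2}$ counts is binomial with mean at least $nh^7/12\ge1/(12h)$. A binomial variable with mean $m$ is below $m/2$ with probability at most $\exp(-m/8)$. Hence the grid is used with probability tending to one, and (A5) holds.

**First example.** Let $C=\{(u,v):v\le u^6\}$. Set $e_1=1/2$ on $C$ and $e_1=u^5/2$ elsewhere. With a fair sign $\xi$ independent of $(\mathbf X,T)$, let

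$$Y_1=\xi\,U^{-2}1_C(\mathbf X),\qquad\mathbf a(\mathbf x)=\mathbf x.$$

Then $E|Y_1|^3=\int_0^1u^{-6}u^6\,du=1$ and $E(Y_t\mid\mathbf a)=0$. So (A1)–(A3) and (B2) hold.

Consider the corner square $B=(0,h]^2$. Let $N$ and $N_C$ count the treated units in $B$ and in $B\cap C$. These counts are binomial, with

$$EN_C=\frac{nh^7}{14},\qquad EN\le nh^7\Big(\frac1{14}+\frac1{12}\Big).$$

Thus, with probability tending to one, the grid is used, $N_C\ge1/(15h)$, and $N\le1/h$. Condition on sample covariates and treatments for which this happens. The signs remain independent, so the conditional mean of $\bar y_{B1}^2$ is at least $N_Ch^{-4}/N^2\ge h^{-3}/15$. The new unit falls in $B$ with probability $h^2$. Therefore

$$ED_n^2\ge\frac{1-o(1)}{15h}\to\infty.$$

**Second example.** Let $e_1=1/2$, $\mathbf a(u,v)=u$, and $Y_1=\delta(U)$, where

$$\delta(u)=\sum_{j\ge1}2^j\big(2-16^j\,|u-2^{-j-1}|\big)_+.$$

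The sum is locally finite on $(0,1]$, so $\delta$ is continuous. Its $j$th term has height $2^{j+1}$ and support of length $4\cdot16^{-j}$, and hence $L_3$ norm $O(2^{-j/3})$. Thus $Y_1\in L_3$, and (A1)–(A3) and (B1) hold.

Take $n=2^{8j}$, so that $h=2^{-j}$. Then $\delta(u)\ge1/h$ whenever $|u-h/2|\le h^4$. Fix a square $B$ in the column $u\le h$. Its sample count has mean $h^{-6}$, and so exceeds $h^{-6}/2$ with probability tending to one. Given such a count, $\bar{\mathbf a}_B$ has mean $h/2$ and variance at most $h^8/6$. By Chebyshev's inequality, $\delta(\bar{\mathbf a}_B)\ge1/h$ with probability at least $5/6-o(1)$.

On the other hand, $\bar y_{B1}\ge0$ and

$$E\bar y_{B1}\le E(Y_1\mid U\le h)\le h^{-1/3}\|Y_1\|_3.$$

By Markov's inequality, $\bar y_{B1}\le1/(2h)$ with probability tending to one. These estimates are the same for every square in the column, whose total mass is $h$. Along this subsequence,

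$$ED_n^2\ge h\cdot\frac{5/6-o(1)}{4h^2}\to\infty.\qquad∎$$

## Appendix C. Proof of Proposition 4

The independence $T\perp\!\!\!\perp\mathbf X\mid\mathbf h(\mathbf X)$ is contained in the hypothesis. Identity (1) holds at every level $t$. Since $I_tY$ and $I_t$ are functions of $(Y,T)$, the hypothesis allows $\mathbf X$ to be replaced by $\mathbf h(\mathbf X)$ on the right side of (1). That side becomes $E(Y\mid T=t,\mathbf h(\mathbf X))$. So $E(Y_t\mid\mathbf X)$ is a function of $\mathbf h(\mathbf X)$, and by iterated expectation it equals $E(Y_t\mid\mathbf h(\mathbf X))$. ∎
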